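\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{Remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Error Limits of Transfer Linear Discriminant Analysis with a Shared Classification Signal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the deterministic error limits of Zhang, Fan, Luo and Hu for transfer linear discriminant analysis under spiked covariance models. For each spike, we write down one explicit vector and check that it nearly solves the eigenvector equation of the centered sample covariance matrix. An eigenvalue count then identifies it with the sample eigenvector. This single construction gives the outlier location, the eigenvector overlap, and the asymptotic orthogonality to the noise in the sample means. The homogeneous and heterogeneous error limits follow from one orthogonal decomposition. We keep the original assumptions, which allow finite fourth moments, lower spikes, unbalanced classes and different noise laws across domains. The only random matrix results quoted are the Marchenko--Pastur law and the Bai--Yin edge bounds, both for uncentered data without spikes.
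\end{abstract}

\section{Introduction}

Linear discriminant analysis (LDA), which goes back to \citet{Fisher}, separates two classes along a direction built from their mean difference and their covariance matrix. When the dimension grows in proportion to the sample size, the errors in estimating both quantities remain visible in the limiting classification error; see \citet{DW}. In the spiked model of \citet{Johnstone}, one can reduce the covariance error by keeping only the sample eigenvectors that belong to outlying eigenvalues. Classifiers of this kind were studied by \citet{SKA} and \citet{Li}.

Their analysis depends on the behavior of those eigenvectors. \citet{BaikS} located the outliers, and \citet{Paul} found the eigenvector overlaps for Gaussian data. \citet{BGN} expressed outlier eigenvectors through the unperturbed resolvent applied to the spike directions. \citet{BKYY} obtained sharp rates, also for centered data, under high moment assumptions. \citet{Noiry} gave a simple derivation of the overlap with the spike direction from spectral measures, using interlacing to show that the outlier is unique.

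This paper concerns the main result of \citet{ZFLH}. They combine spectrally corrected discriminant directions from several domains that share a classification signal, and they determine the limiting error in the target domain. The result has a homogeneous and a heterogeneous form (their Theorems~2 and~4), and both rest on an eigenvector limit (their Theorem~1). Overlap formulas alone do not suffice. The data are non-Gaussian with only four moments, so the sample means and the sample eigenvectors are dependent.

To our knowledge, theirs is the only earlier proof. It computes the uncentered overlap by residues, using the theorems of \citet{BaikS} and \citet{BMP}. It then compares centered and uncentered resolvents, locates the centered outliers by Rouch\'e's theorem, and transfers the spectral projectors by a further contour integral. A separate martingale and contour argument treats the sample means. Finally, products of projectors are expanded for each of the two covariance settings.

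Our proof starts from the eigenvector itself. Let $\bm W$ be the normalized white noise matrix, let $\lambda$ be a spike with direction $\bm v$, and put
\[
\bm x=(\lambda+\gamma)(\theta-\bm W^\top\bm W)^{-1}\bm v,\qquad \theta=(1+\lambda)(1+\gamma/\lambda),
\]
where $\gamma$ is the limiting ratio of dimension to sample size. Tested against deterministic directions, $\bm x$ behaves like $\bm v$ and $\bm W\bm x$ behaves like zero. The first property makes $\bm\Sigma^{-1/2}\bm x$ an approximate eigenvector. The second says both that centering does not affect it and that it is orthogonal to the noise in the sample means. Both properties come from one Schur complement computation, which we give in full.

The contribution is thus a proof of all three theorems with no contour integral, determinant equation or net argument, and with no quoted result on spiked or centered matrices. It also shows that the error limits are uniform in the transfer weights. The ingredients have precedents. The form of $\bm x$ is suggested by the exact formula of \citet{BGN}, and the counting step is a version of the interlacing argument mentioned above. Lemma~\ref{lem:iso} is a weak, global form of the isotropic laws of \citet{BMP} and \citet{KY}, proved with standard tools.

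Section~\ref{sec:model} sets out the model and states the theorems, and Section~\ref{sec:conclusion} closes with a brief discussion. The Appendix contains the complete proofs.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean and operator norms, and identify a scalar with the corresponding multiple of the identity matrix. A vector is $o_p(1)$ if its norm is. The abbreviation w.h.p.\ means with probability tending to one. For random vectors of norm $O_p(1)$, we write
\[
\bm x\simeq\bm y\quad\text{if}\quad \bm\xi^\top(\bm x-\bm y)\xrightarrow{p}0\ \text{ for every deterministic sequence of real unit vectors }\bm\xi .
\]
For matrices, $\bm M\simeq\bm M'$ means that $\bm M\bm\xi\simeq\bm M'\bm\xi$ for every such sequence.

\section{Transfer learning for linear discriminant analysis}\label{sec:model}

The model and assumptions are those of \citet{ZFLH}, slightly regrouped. There is a fixed number $K\ge2$ of domains, the last of which is the target. Domain $k$ has $n_{k,s}$ observations in class $s\in\{+,-\}$. Put $n_k=n_{k,+}+n_{k,-}$ and $n=\sum_kn_k$.

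\begin{assumption}\label{a:data}
An observation of class $s$ in domain $k$ equals $\bm\mu_{s,k}+\bm\Sigma_k^{1/2}\bm z$, where $\bm z^\top$ is the corresponding row of $\bm Z_k\in\mathbb R^{n_k\times p}$. The matrices $\bm Z_k$ are independent. Each has i.i.d.\ entries whose law is fixed, may depend on $k$, and has mean zero, variance one and finite fourth moment.
\end{assumption}

\begin{assumption}\label{a:mean}
We have $\bm\mu_k:=\bm\mu_{+,k}-\bm\mu_{-,k}=\bar{\bm\mu}+\bm\delta_k$, with $\bar{\bm\mu}$ deterministic and $\|\bar{\bm\mu}\|=O(1)$. The vectors $\bm\delta_k$ are independent of each other and of the noise matrices. The coordinates of $\bm\delta_k$ are i.i.d.\ with mean zero, variance $\alpha_k^2/p$ for a fixed $\alpha_k$, and fourth moment $O(p^{-2})$.
\end{assumption}

\begin{assumption}\label{a:ratio}
As $p\to\infty$, $p/n_{k,s}\to\gamma_{k,s}\in(0,\infty)$ for all $k$ and $s$.
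\end{assumption}

Write $\gamma_k=\lim p/n_k$, $\gamma=\lim p/n$, $\tau_k=\gamma_{k,+}+\gamma_{k,-}$ and $\Delta_k=\gamma_{k,+}-\gamma_{k,-}$. Let $\widehat{\bm\mu}_{s,k}$ be the class sample means, and set
\[
\widehat{\bm\mu}_k=\widehat{\bm\mu}_{+,k}-\widehat{\bm\mu}_{-,k},\qquad \bm\eta_{k,s}=\widehat{\bm\mu}_{s,k}-\bm\mu_{s,k}.
\]
Given covariance estimators $\widehat{\bm\Sigma}_k$ and weights $\bm w\in\mathbb R^K$, the transfer classifier has direction and intercept
\[
\widehat{\bm d}=\sum_{k=1}^Kw_k\widehat{\bm d}_k,\qquad \widehat{\bm d}_k=\widehat{\bm\Sigma}_k^{-1}\widehat{\bm\mu}_k,\qquad
\widehat b=-\tfrac12\widehat{\bm d}^\top(\widehat{\bm\mu}_{+,K}+\widehat{\bm\mu}_{-,K}).
\]
With $\Phi$ the standard normal distribution function, its Gaussian-calibrated error is
\begin{equation}\label{eq:err}
\Err(\bm w)=\frac12\Phi\left(\frac{\widehat{\bm d}^\top\bm\mu_{-,K}+\widehat b}{(\widehat{\bm d}^\top\bm\Sigma_K\widehat{\bm d})^{1/2}}\right)
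+\frac12\Phi\left(-\frac{\widehat{\bm d}^\top\bm\mu_{+,K}+\widehat b}{(\widehat{\bm d}^\top\bm\Sigma_K\widehat{\bm d})^{1/2}}\right).
\end{equation}
In both covariance settings, the deterministic equivalent has the form
\[
\Psi(\bm w;\bm u,\bm A)=\frac12\sum_{\pm}\Phi\left(-\frac{\bm u^\top\bm w\pm w_K\Delta_K}{2\sqrt{\bm w^\top\bm A\bm w}}\right).
\]

\subsection{Homogeneous covariance case}

\begin{assumption}\label{a:homo}
Every $\bm\Sigma_k$ equals $\bm\Sigma=\sigma^2(\bm I_p+\sum_{j\in\mathcal I}\lambda_j\bm v_j\bm v_j^\top)$. Here $\sigma^2$ is bounded away from zero and infinity, the $\bm v_j$ are deterministic and orthonormal, and $\mathcal I$ is the union of the fixed sets $\mathcal I_+=\{1,\dots,r_+\}$ and $\mathcal I_-=\{-r_-,\dots,-1\}$. The spikes are fixed, with
\[
\lambda_1>\dots>\lambda_{r_+}>\sqrt\gamma,\qquad -1<\lambda_{-1}<\dots<\lambda_{-r_-}<-\sqrt\gamma .
\]
There are no lower spikes when $\gamma\ge1$.
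\end{assumption}

Let $\bm S_n$ be the pooled sample covariance matrix, with divisor $n-2K$ and with each observation centered at its own $\widehat{\bm\mu}_{s,k}$. Let $\ell_j$ be its $j$th largest eigenvalue if $j\in\mathcal I_+$, and its $|j|$th smallest eigenvalue if $j\in\mathcal I_-$. Choose corresponding orthonormal eigenvectors $\widehat{\bm v}_j$ with $\widehat{\bm v}_j^\top\bm v_j\ge0$. The TLDA-O classifier uses
\begin{equation}\label{eq:Sigmahat}
\widehat{\bm\Sigma}_k=\sigma^2\Bigl(\bm I_p+\sum_{j\in\mathcal I}\lambda_j\widehat{\bm v}_j\widehat{\bm v}_j^\top\Bigr)
\end{equation}
for every $k$. Define
\[
\vartheta(\lambda)=(1+\lambda)\Bigl(1+\frac\gamma\lambda\Bigr),\qquad
a_j=\frac{\lambda_j^2-\gamma}{\lambda_j(\lambda_j+\gamma)}\in(0,1),\qquad b_j=\frac{\lambda_j}{1+\lambda_j},
\]
and put $\gamma_+=(1+\sqrt\gamma)^2$ and $\gamma_-=(1-\sqrt\gamma)^2\ind_{\{\gamma<1\}}$.

\begin{theorem}\label{thm:vec}
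Under Assumptions~\ref{a:data}, \ref{a:ratio} and~\ref{a:homo}, for all $j\in\mathcal I$ and all $k,s$,
\[
\ell_j/\sigma^2\xrightarrow{p}\vartheta(\lambda_j),\qquad
\widehat{\bm v}_j\simeq\sqrt{a_j}\,\bm v_j,\qquad
\bm\eta_{k,s}^\top\widehat{\bm v}_j\xrightarrow{p}0 .
\]
The remaining eigenvalues of $\bm S_n/\sigma^2$ lie w.h.p.\ in any given neighborhood of $[\gamma_-,\gamma_+]$. These statements also hold for $K=1$.
\end{theorem}

\begin{Remark}
The $\ell_j$ are therefore exactly the outliers, and the $\widehat{\bm v}_j$ are the eigenvectors used by \citet{ZFLH}. The second limit gives $(\bm\xi^\top\widehat{\bm v}_j)^2-a_j(\bm\xi^\top\bm v_j)^2\xrightarrow{p}0$ for deterministic unit vectors $\bm\xi$, which is their Theorem~1.
\end{Remark}

Put $m_j=\bar{\bm\mu}^\top\bm v_j$ and $c_j=(b_j^2-2b_j)a_j+\lambda_j(1-a_jb_j)^2$. Let $\bm u_p$ and $\bm A_p$ have entries
\begin{align*}
u_{k,p}&=\sigma^{-2}\Bigl(\|\bar{\bm\mu}\|^2-\sum_{j\in\mathcal I}a_jb_jm_j^2+\alpha_K^2\ind_{\{k=K\}}\Bigr),\\
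A_{kk',p}&=\sigma^{-2}\Bigl(\|\bar{\bm\mu}\|^2+\sum_{j\in\mathcal I}c_jm_j^2\Bigr)+\Bigl(\frac{\alpha_k^2}{\sigma^2}+\tau_k\Bigr)\ind_{\{k=k'\}}.
\end{align*}

\begin{theorem}\label{thm:homo}
Under Assumptions~\ref{a:data}--\ref{a:homo}, the TLDA-O classifier satisfies
\[
\sup_{\bm w\ne\bm0}\bigl|\Err(\bm w)-\Psi(\bm w;\bm u_p,\bm A_p)\bigr|\xrightarrow{p}0 .
\]
\end{theorem}

\subsection{Heterogeneous covariance case}

\begin{assumption}\label{a:hetero}
For each $k$, $\bm\Sigma_k=\sigma_k^2(\bm I_p+\sum_{j\in\mathcal I_k}\lambda_{j,k}\bm v_{j,k}\bm v_{j,k}^\top)$ satisfies the conditions placed on $\bm\Sigma$ in Assumption~\ref{a:homo}, with $\gamma_k$ in place of $\gamma$.
\end{assumption}

Now let $\widehat{\bm v}_{j,k}$ be the eigenvectors obtained as above from domain $k$ alone. The TLDA-E classifier uses \eqref{eq:Sigmahat} with $\sigma_k$, $\mathcal I_k$, $\lambda_{j,k}$ and $\widehat{\bm v}_{j,k}$. Define $a_{j,k}$, $b_{j,k}$ and $m_{j,k}$ as before, from $\gamma_k$, $\lambda_{j,k}$ and $\bm v_{j,k}$. With $j\in\mathcal I_k$ and $l\in\mathcal I_{k'}$, set
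\begin{gather*}
\bm m_k=(m_{j,k})_j,\quad \bm B_k=\diag(b_{j,k}),\quad \bm D_k=\diag(a_{j,k}b_{j,k}),\quad \bm\Lambda_k=\diag(\lambda_{j,k}),\\
\bm R_{kk'}=(\bm v_{j,k}^\top\bm v_{l,k'})_{j,l},\qquad \bm q_k=\bm m_K-\bm R_{Kk}\bm D_k\bm m_k,\\
\bm C_{kk}=\diag(a_{j,k}),\qquad \bm C_{kk'}=\bm C_{kk}\bm R_{kk'}\bm C_{k'k'}\quad(k\ne k').
\end{gather*}
Let $\bm u_p^E$ and $\bm A_p^E$ have entries
\begin{align*}
u^E_{k,p}&=\sigma_k^{-2}\bigl(\|\bar{\bm\mu}\|^2-\bm m_k^\top\bm D_k\bm m_k+\alpha_K^2\ind_{\{k=K\}}\bigr),\\
A^E_{kk',p}&=\frac{\sigma_K^2}{\sigma_k^2\sigma_{k'}^2}\Bigl(\Omega^E_{kk',p}+(\alpha_k^2+\sigma_k^2\tau_k)\ind_{\{k=k'\}}\Bigr),
\end{align*}
where
\[
\Omega^E_{kk',p}=\|\bar{\bm\mu}\|^2-\bm m_k^\top\bm D_k\bm m_k-\bm m_{k'}^\top\bm D_{k'}\bm m_{k'}
+\bm m_k^\top\bm B_k\bm C_{kk'}\bm B_{k'}\bm m_{k'}+\bm q_k^\top\bm\Lambda_K\bm q_{k'}.
\]

\begin{theorem}\label{thm:hetero}
Under Assumptions~\ref{a:data}--\ref{a:ratio} and~\ref{a:hetero}, the TLDA-E classifier satisfies
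\[
\sup_{\bm w\ne\bm0}\bigl|\Err(\bm w)-\Psi(\bm w;\bm u^E_p,\bm A^E_p)\bigr|\xrightarrow{p}0 .
\]
\end{theorem}

\begin{Remark}
For a fixed $\bm w$, Theorems~\ref{thm:homo} and~\ref{thm:hetero} are Theorems~2 and~4 of \citet{ZFLH}. Because the convergence is uniform, the formulas also apply to weights computed from the training data.
\end{Remark}

\section{Conclusion}\label{sec:conclusion}

The spikes and the class centering both act through finitely many deterministic directions, the former in feature space and the latter in sample space. Their effect on an approximate eigenvector can therefore be read off from one isotropy statement about white noise. Each estimated discriminant direction then splits into a deterministic part, an eigenvector error and a mean error, which are asymptotically orthogonal. The two error formulas differ in form only because the eigenvector error is shared by all domains under pooling and is independent across domains otherwise.

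We have not revisited the intercept correction or the weight estimators of \citet{ZFLH}. Our argument gives no convergence rate, and like theirs it requires distinct spikes away from the critical values.

\appendix
\section{Appendix}

We use three elementary facts.
\begin{itemize}
\item[(F1)] If $\bm x\simeq\bm0$ and $\bm M$ is deterministic with bounded rank and norm, then $\bm M\bm x=o_p(1)$. This follows from the singular value decomposition of $\bm M$.
\item[(F2)] If $\bm x\simeq\bm0$, and $\bm y$ is independent of $\bm x$ with $\|\bm y\|=O_p(1)$, then $\bm y^\top\bm x=o_p(1)$. Indeed, the definition of $\simeq$ gives $\sup_{\|\bm\xi\|=1}\mathbb P(|\bm\xi^\top\bm x|>\epsilon)\to0$ for each $\epsilon>0$, and we condition on $\bm y$.
\item[(F3)] Let $\bm z$ have independent coordinates with mean zero, variance one and uniformly bounded fourth moments. For deterministic, possibly complex, $\bm a$ and $\bm M$, expanding the powers gives $\E|\bm a^\top\bm z|^4\le C\|\bm a\|^4$ and $\E|\bm z^\top\bm M\bm z-\tr\bm M|^2\le C\tr\bm M\bm M^*$.
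\end{itemize}

\subsection{Proof of Theorem \ref{thm:vec}}

Stack $\bm Z_1,\dots,\bm Z_K$ into $\bm Z\in\mathbb R^{n\times p}$, and put $\bm W=\bm Z/\sqrt n$ and $\bm Q=\bm W^\top\bm W$. The Marchenko--Pastur theorem holds for independent standardized entries under Lindeberg's condition, and hence under bounded fourth moments \citep[Theorem~3.10]{BS}. It states that $p^{-1}\tr f(\bm Q)\xrightarrow{p}\int f\,dF$ for every bounded continuous $f$. The support of the Marchenko--Pastur law $F$ has endpoints $\gamma_\pm$, and for positive $\omega\notin[\gamma_-,\gamma_+]$,
\[
\int\frac{dF(t)}{\omega-t}=\frac{\omega-1+\gamma-\sqrt{(\omega-1-\gamma)^2-4\gamma}}{2\gamma\omega},
\]
where the root has the sign of $\omega-1-\gamma$.

The function $\vartheta(\lambda)=1+\gamma+\lambda+\gamma/\lambda$ maps $(\sqrt\gamma,\infty)$ increasingly onto $(\gamma_+,\infty)$. If $\gamma<1$, it also maps $(-1,-\sqrt\gamma)$ increasingly onto $(0,\gamma_-)$. At $\omega=\vartheta(\lambda)$ the root equals $\lambda-\gamma/\lambda$. Substituting, and then differentiating in $\lambda$, we get on both intervals
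\begin{equation}\label{eq:MP}
\int\frac{\lambda+\gamma}{\vartheta(\lambda)-t}\,dF(t)=1,\qquad
\int\Bigl(\frac{\lambda+\gamma}{\vartheta(\lambda)-t}\Bigr)^2dF(t)=\frac1{\vartheta'(\lambda)}=\frac{\lambda^2}{\lambda^2-\gamma}.
\end{equation}

We need two lemmas, both about white noise only.

\begin{lemma}\label{lem:edge}
The spectrum of $\bm Q$ lies w.h.p.\ in any given neighborhood of $[\gamma_-,\gamma_+]$.
\end{lemma}

\begin{proof}
If all entries have the same law, this is the theorem of \citet{BY}. The rest of this proof is needed only when different noise laws are pooled.

We use the version of that theorem due to \citet[Proposition~1.4, Theorems~1.5 and~1.7]{CT}. Let $\bm\zeta_p\in\mathbb R^p$ be centered with identity covariance. Suppose that there are $f(r)\in[0,1]$ and $g(r)\ge0$, both tending to zero as $r\to\infty$, such that
\[
\mathbb P(\|\bm P\bm\zeta_p\|^2-r\ge t)\le g(r)r/t^2
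\]
for all $p$, all orthogonal projections $\bm P$ of rank $r\ge1$ and all $t\ge f(r)r$. This holds for i.i.d.\ coordinates from a fixed law with finite fourth moment. Let $\bm M_m$ be the sum of $m$ independent copies of $\bm\zeta_p\bm\zeta_p^\top$, where $p/m\to\rho\in(0,\infty)$. Then $\limsup\E\lambda_{\max}(\bm M_m/m)\le(1+\sqrt\rho)^2$ and, if $\rho<1$, $\liminf\E\lambda_{\min}(\bm M_m/m)\ge(1-\sqrt\rho)^2$.

Let $\bm\zeta_p$ be distributed as a row of $\bm Z_k$, with the type $k$ drawn with probability $\lim n_k/n$. The tail condition passes to this mixture by taking the maxima of the functions $f$ and $g$. Put $m_\pm=\lfloor(1\pm\epsilon)n\rfloor$. W.h.p., each type $k$ occurs at least $n_k$ times among $m_+$ copies and at most $n_k$ times among $m_-$ copies. Conditioning on the types gives
\[
\E\lambda_{\max}(\bm M_{m_+})\ge(1-o(1))\,\E\lambda_{\max}(n\bm Q),\qquad
\E\lambda_{\min}(\bm M_{m_-})\le\E\lambda_{\min}(n\bm Q)+o(n).
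\]
On the exceptional event in the second bound we used $\lambda_{\min}(\bm M_m)\le(\bm M_m)_{11}$, whose conditional mean is $m$. Letting $\epsilon\downarrow0$ gives $\limsup\E\lambda_{\max}(\bm Q)\le\gamma_+$ and $\liminf\E\lambda_{\min}(\bm Q)\ge\gamma_-$, the latter being trivial for $\gamma\ge1$.

By the Marchenko--Pastur theorem, the positive parts of $\gamma_+-\lambda_{\max}(\bm Q)$ and $\lambda_{\min}(\bm Q)-\gamma_-$ tend to zero in probability. They are bounded in $L^2$, so they tend to zero in mean. The bounds on the expectations then force the negative parts to tend to zero in mean as well.
\end{proof}

\begin{lemma}\label{lem:iso}
If $f$ is continuous on a neighborhood of $[\gamma_-,\gamma_+]$, then
\[
f(\bm Q)\simeq\Bigl(\int f\,dF\Bigr)\bm I_p,\qquad
\bm Wf(\bm Q)\simeq\bm0,\qquad
\bm Wf(\bm Q)\bm W^\top\simeq\gamma\Bigl(\int tf(t)\,dF(t)\Bigr)\bm I_n .
\]
\end{lemma}

\begin{proof}
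By Lemma~\ref{lem:edge}, we may take $f$ continuous on $\mathbb R$ with compact support. Let
\[
\bm H=\begin{pmatrix}\bm0&\bm W^\top\\ \bm W&\bm0\end{pmatrix},
\]
whose indices form two blocks of sizes $p$ and $n$. Let $\mathcal D(\bm M)$ be the diagonal matrix obtained by averaging the diagonal entries of $\bm M$ within each block. We claim that
\begin{equation}\label{eq:claim}
\phi(\bm H)\simeq\mathcal D(\E\phi(\bm H))\qquad\text{for all }\phi\in C_0(\mathbb R).
\end{equation}
The three matrices in the lemma are blocks of $\phi(\bm H)$ for $\phi(t)=f(t^2)$, $tf(t^2)$ and $t^2f(t^2)$, respectively. So the lemma follows from \eqref{eq:claim} and the Marchenko--Pastur theorem.

Both sides of \eqref{eq:claim} are linear in $\phi$ and have norm at most $\sup|\phi|$. The functions $(t-z)^{-1}$ with $z\notin\mathbb R$ span a dense subspace of $C_0(\mathbb R)$. By polarization, it therefore suffices to fix $z$, put $\bm G=(\bm H-z)^{-1}$, and show that $\bm\xi^\top(\bm G-\mathcal D(\E\bm G))\bm\xi\xrightarrow{p}0$ for deterministic real unit vectors $\bm\xi$. Constants below may depend on $z$, but not on the index $i$.

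Let $\bm h_i$ be the $i$th column of $\bm H$, and let $\bm P_i$ be the coordinate projection onto the block not containing $i$. Let $\bm G^{(i)}$ be the resolvent of $\bm H$ with row and column $i$ deleted, padded with zeros. It is independent of $\bm h_i$. With $\bm e_i$ the $i$th coordinate vector, the Schur complement formula reads
\begin{equation}\label{eq:schur}
\bm G=\bm G^{(i)}+G_{ii}(\bm e_i-\bm G^{(i)}\bm h_i)(\bm e_i-\bm G^{(i)}\bm h_i)^\top,\qquad
G_{ii}=-(z+\bm h_i^\top\bm G^{(i)}\bm h_i)^{-1}.
\end{equation}
Put $t_i=\bm\xi^\top\bm G^{(i)}\bm h_i$ and $g_i=-(z+n^{-1}\tr\bm P_i\bm G^{(i)})^{-1}$. Diagonal resolvent entries have imaginary parts of the same sign as $\Im z$. Hence $|g_i|$, like $\|\bm G\|$ and $\|\bm G^{(i)}\|$, is at most $|\Im z|^{-1}$. Conditioning on $\bm G^{(i)}$ and using (F3), we obtain
\begin{equation}\label{eq:mom}
\E(g_it_i)=0,\qquad \E|t_i|^4\le Cn^{-2},\qquad \E|G_{ii}-g_i|^2\le Cn^{-1}.
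\end{equation}

\emph{Variance.} The variable $L_i=\bm\xi^\top\bm G^{(i)}\bm\xi+g_i\xi_i^2$ does not involve $\bm h_i$, and \eqref{eq:schur} gives
\[
\bm\xi^\top\bm G\bm\xi-L_i=(G_{ii}-g_i)\xi_i^2-2G_{ii}\xi_it_i+G_{ii}t_i^2 .
\]
The Efron--Stein inequality over the $n$ independent rows of $\bm W$ yields
\[
\operatorname{Var}(\bm\xi^\top\bm G\bm\xi)\le\sum_{i>p}\E|\bm\xi^\top\bm G\bm\xi-L_i|^2\le C\sum_{i>p}\Bigl(\frac{\xi_i^2}{n}+\frac1{n^2}\Bigr)=O(n^{-1}).
\]

\emph{Mean.} By \eqref{eq:schur}, $(\bm G\bm\xi)_i=G_{ii}(\xi_i-t_i)$. By \eqref{eq:mom} and the Cauchy--Schwarz inequality, $\E(G_{ii}t_i)=\E((G_{ii}-g_i)t_i)=O(n^{-1})$. Since $\sum_i|\xi_i|\le\sqrt{n+p}$,
\[
\E\,\bm\xi^\top\bm G\bm\xi=\sum_i\xi_i^2\,\E G_{ii}+O(n^{-1/2}).
\]
The matrix $\bm G-\bm G^{(i)}$ has rank one and bounded norm, so replacing $\bm G^{(i)}$ by $\bm G$ changes $g_i$ by $O(n^{-1})$. Thus $\E G_{ii}=-\E(z+n^{-1}\tr\bm P_i\bm G)^{-1}+O(n^{-1/2})$, and the main term depends only on the block of $i$. Each $\E G_{ii}$ is therefore within $O(n^{-1/2})$ of its block average, and \eqref{eq:claim} follows.
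\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vec}]
Rescale so that $\sigma=1$. Then $\bm\Sigma^{-1}=\bm I_p-\sum_jb_j\bm v_j\bm v_j^\top$. Let the columns of $\bm U\in\mathbb R^{n\times2K}$ be the normalized indicator vectors of the $2K$ classes, and put
\[
\bm Q_c=\bm Q-\bm W^\top\bm U\bm U^\top\bm W,\qquad
\bm T=\bm\Sigma^{1/2}\bm Q_c\bm\Sigma^{1/2}=\frac{n-2K}{n}\,\bm S_n .
\]
Note that $\bm\eta_{k,s}$ is $\sqrt{n/n_{k,s}}$ times a column of $\bm\Sigma^{1/2}\bm W^\top\bm U$.

\emph{Step 1: an approximate eigenvector.} Fix $j$, drop it from the notation, and set
\[
\theta=\vartheta(\lambda),\qquad \bm x=(\lambda+\gamma)(\theta-\bm Q)^{-1}\bm v .
\]
This vector is defined w.h.p. By Lemma~\ref{lem:iso} and \eqref{eq:MP},
\[
\bm x\simeq\bm v,\qquad \bm W\bm x\simeq\bm0,\qquad \|\bm x\|^2\xrightarrow{p}\lambda^2/(\lambda^2-\gamma).
\]
Hence (F1) gives $\bm\Sigma^{-1}\bm x=\bm x-b\bm v+o_p(1)$ and $\bm U^\top\bm W\bm x=o_p(1)$. Since $\|\bm W\|=O_p(1)$ and $\lambda+\gamma=\theta b$,
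\[
\bm Q_c\bm x=\bm Q\bm x+o_p(1)=\theta(\bm x-b\bm v)+o_p(1)=\theta\bm\Sigma^{-1}\bm x+o_p(1).
\]
Moreover,
\[
\bm x^\top\bm\Sigma^{-1}\bm x\xrightarrow{p}\frac{\lambda^2}{\lambda^2-\gamma}-\frac{\lambda}{1+\lambda}=\frac1{a(1+\lambda)}.
\]
The vector $\bm y=\sqrt{a(1+\lambda)}\,\bm\Sigma^{-1/2}\bm x$ therefore satisfies
\begin{equation}\label{eq:quasi}
\|\bm y\|\xrightarrow{p}1,\qquad (\bm T-\theta)\bm y=o_p(1),\qquad \bm y\simeq\sqrt a\,\bm v,\qquad \bm\eta_{k,s}^\top\bm y\xrightarrow{p}0 .
\end{equation}
The last relation is again $\bm U^\top\bm W\bm x=o_p(1)$.

\emph{Step 2: counting eigenvalues.} For $\omega>0$, the matrix $\bm T-\omega$ is congruent to
\begin{equation}\label{eq:form}
\bm Q_c-\omega+\omega\sum_{j\in\mathcal I}b_j\bm v_j\bm v_j^\top,
\end{equation}
and $b_j$ has the sign of $\lambda_j$. If $\omega>\gamma_+$, then $\bm Q_c\preceq\bm Q\prec\omega$ w.h.p. In that event \eqref{eq:form} is negative definite on $\{\bm v_j:j\in\mathcal I_+\}^\perp$, so $\bm T$ has at most $r_+$ eigenvalues in $[\omega,\infty)$.

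If $0<\omega<\gamma_-$, write $\omega=\vartheta(\lambda')$ with $-1<\lambda'<-\sqrt\gamma$. W.h.p.\ $\bm Q\succ\omega$, and we may put $\bm Y=(\bm Q-\omega)^{-1/2}\bm W^\top\bm U$. By Lemma~\ref{lem:iso} and \eqref{eq:MP}, the $2K\times2K$ matrix $\bm Y^\top\bm Y$ converges in probability to the identity times
\[
\gamma\int\frac{t\,dF(t)}{t-\omega}=\gamma\Bigl(1-\frac{\omega}{\lambda'+\gamma}\Bigr)=\frac{\gamma}{|\lambda'|}<\sqrt\gamma<1 .
\]
Thus $\bm Q_c-\omega=(\bm Q-\omega)^{1/2}(\bm I_p-\bm Y\bm Y^\top)(\bm Q-\omega)^{1/2}\succ0$ w.h.p. (For a single i.i.d.\ sample, the fact that centering preserves the lower edge is due to \citealp{XZ}.) In that event \eqref{eq:form} is positive definite on $\{\bm v_j:j\in\mathcal I_-\}^\perp$, so $\bm T$ has at most $r_-$ eigenvalues in $[0,\omega]$.

\emph{Step 3: identification.} Take $\epsilon>0$ so small that the closed $\epsilon$-neighborhoods of $[\gamma_-,\gamma_+]$ and of the $|\mathcal I|$ points $\vartheta(\lambda_j)$ are disjoint. By Step~2 and $\bm T\succeq0$, w.h.p.\ at most $|\mathcal I|$ eigenvalues, counted with multiplicity, lie outside the first neighborhood. By \eqref{eq:quasi}, w.h.p.\ each of the other neighborhoods contains an eigenvalue. So each contains exactly one. As $\vartheta$ is increasing, the one near $\vartheta(\lambda_j)$ is $(1-2K/n)\ell_j$. This proves the assertions about eigenvalues.

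Expanding $\bm y$ in an eigenbasis of $\bm T$ now gives, w.h.p.,
\[
\|\bm y-(\widehat{\bm v}_j^\top\bm y)\widehat{\bm v}_j\|\le\epsilon^{-1}\|(\bm T-\theta)\bm y\|=o_p(1).
\]
Since $\|\bm y\|\xrightarrow{p}1$, $\bm y^\top\bm v_j\xrightarrow{p}\sqrt{a_j}>0$ and $\widehat{\bm v}_j^\top\bm v_j\ge0$, we conclude that $\widehat{\bm v}_j=\bm y+o_p(1)$. The remaining assertions are the last two relations in \eqref{eq:quasi}. Nothing above requires $K\ge2$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:homo} and \ref{thm:hetero}}

We treat both settings together. In the homogeneous case, let $\sigma_k$, $\mathcal I_k$, $a_{j,k}$, $b_{j,k}$, $m_{j,k}$, $\bm v_{j,k}$ and $\widehat{\bm v}_{j,k}$ denote the pooled quantities, which do not depend on $k$. In the heterogeneous case, apply Theorem~\ref{thm:vec} to each domain separately. Call two vectors \emph{asymptotically orthogonal} if their inner product is $o_p(1)$.

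\emph{Step 1: the noise vectors.} The $3K$ noise vectors $\bm\delta_k$, $\bm\eta_{k,+}$, $\bm\eta_{k,-}$ are independent and centered. Their covariance matrices have norm $O(1/p)$, so each is $\simeq\bm0$. We can write $\bm\eta_{k,s}=n_{k,s}^{-1/2}\bm\Sigma_k^{1/2}\bm z$, where the normalized sum $\bm z$ satisfies the conditions of (F3). By (F3) and Assumption~\ref{a:mean}, the squared norms have variance $O(1/p)$, and so
\begin{equation}\label{eq:norms}
\|\bm\delta_k\|^2=\alpha_k^2+o_p(1),\qquad \|\bm\eta_{k,s}\|^2=\sigma_k^2\gamma_{k,s}+o_p(1).
\end{equation}
By (F2), the noise vectors are asymptotically orthogonal to one another. They are also asymptotically orthogonal to every $\widehat{\bm v}_{j,k}$. For the mean noise of a class used to compute $\widehat{\bm v}_{j,k}$, this is Theorem~\ref{thm:vec}. In all other cases the two vectors are independent, and (F2) applies.

\emph{Step 2: an orthogonal decomposition.} Define
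\begin{gather*}
\bm\nu_k=\bar{\bm\mu}-\sum_{j\in\mathcal I_k}a_{j,k}b_{j,k}m_{j,k}\bm v_{j,k},\qquad
\bm\varepsilon_k=\bm\delta_k+\bm\eta_{k,+}-\bm\eta_{k,-},\\
\bm\rho_k=\sum_{j\in\mathcal I_k}\sqrt{a_{j,k}}\,b_{j,k}m_{j,k}\bigl(\widehat{\bm v}_{j,k}-\sqrt{a_{j,k}}\,\bm v_{j,k}\bigr).
\end{gather*}
We have $\widehat{\bm\mu}_k=\bar{\bm\mu}+\bm\varepsilon_k$, so Theorem~\ref{thm:vec} and Step~1 give $\widehat{\bm v}_{j,k}^\top\widehat{\bm\mu}_k=\sqrt{a_{j,k}}\,m_{j,k}+o_p(1)$. Consequently,
\begin{equation}\label{eq:decomp}
\sigma_k^2\widehat{\bm d}_k=\widehat{\bm\mu}_k-\sum_{j\in\mathcal I_k}b_{j,k}(\widehat{\bm v}_{j,k}^\top\widehat{\bm\mu}_k)\widehat{\bm v}_{j,k}
=\bm\nu_k-\bm\rho_k+\bm\varepsilon_k+o_p(1).
\end{equation}
Here $\bm\nu_k$ is deterministic and bounded. The vector $\bm\rho_k$ is $\simeq\bm0$ and is asymptotically orthogonal to all noise vectors.

For fixed $k$, Theorem~\ref{thm:vec} and orthonormality show that the vectors $\widehat{\bm v}_{j,k}-\sqrt{a_{j,k}}\,\bm v_{j,k}$ have Gram matrix $\diag(1-a_{j,k})+o_p(1)$. The $\bm\rho_k$ are all equal in the homogeneous case. In the heterogeneous case they are independent, so (F2) applies. Hence
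\[
\bm\rho_k^\top\bm\rho_{k'}=\kappa_kJ_{kk'}+o_p(1),\qquad \kappa_k=\sum_{j\in\mathcal I_k}a_{j,k}(1-a_{j,k})b_{j,k}^2m_{j,k}^2,
\]
where $J_{kk'}=1$ in the homogeneous case and $J_{kk'}=\ind_{\{k=k'\}}$ in the heterogeneous case. By (F1), $\bm\Sigma_K$ acts on $\bm\rho_k$ and $\bm\varepsilon_k$ as the scalar $\sigma_K^2$, up to $o_p(1)$.

Put $\bm s=\bm\eta_{K,+}+\bm\eta_{K,-}$. Taking inner products in \eqref{eq:decomp} and using \eqref{eq:norms}, we find
\begin{equation}\label{eq:limits}
\widehat{\bm d}_k^\top\bm\mu_K=u_k+o_p(1),\quad
\widehat{\bm d}_k^\top\bm s=\Delta_K\ind_{\{k=K\}}+o_p(1),\quad
\widehat{\bm d}_k^\top\bm\Sigma_K\widehat{\bm d}_{k'}=A_{kk'}+o_p(1),
\end{equation}
where
\begin{gather*}
u_k=\frac{\bar{\bm\mu}^\top\bm\nu_k+\alpha_K^2\ind_{\{k=K\}}}{\sigma_k^2},\qquad
A_{kk'}=\frac{\sigma_K^2}{\sigma_k^2\sigma_{k'}^2}\Bigl(\Omega_{kk'}+(\alpha_k^2+\sigma_k^2\tau_k)\ind_{\{k=k'\}}\Bigr),\\
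\Omega_{kk'}=\sigma_K^{-2}\bm\nu_k^\top\bm\Sigma_K\bm\nu_{k'}+\kappa_kJ_{kk'}.
\end{gather*}

\emph{Step 3: the error.} As in \citet{ZFLH}, substituting the intercept into \eqref{eq:err} gives
\[
\Err(\bm w)=\frac12\sum_\pm\Phi\left(-\frac{\widehat{\bm d}^\top(\bm\mu_K\pm\bm s)}{2(\widehat{\bm d}^\top\bm\Sigma_K\widehat{\bm d})^{1/2}}\right).
\]
The vector $\bm u=(u_k)$ and the matrix $\bm A=(A_{kk'})$ are bounded. Since $(\Omega_{kk'})$ is a sum of two positive semidefinite matrices, $\lambda_{\min}(\bm A)\ge\min_k\tau_k\sigma_K^2/\sigma_k^2$, which is bounded away from zero. Thus \eqref{eq:limits} implies that $\Err(\bm w)-\Psi(\bm w;\bm u,\bm A)\xrightarrow{p}0$ uniformly on $\|\bm w\|=1$. Both terms are invariant under positive scaling of $\bm w$, so the convergence is uniform on $\bm w\ne\bm0$.

It remains to match the constants. The identity $\bar{\bm\mu}^\top\bm\nu_k=\|\bar{\bm\mu}\|^2-\sum_ja_{j,k}b_{j,k}m_{j,k}^2$ shows that $\bm u$ equals $\bm u_p$ or $\bm u_p^E$, according to the setting. In the homogeneous case,
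\[
\Omega_{kk'}=\|\bar{\bm\mu}\|^2+\sum_{j\in\mathcal I}\bigl[(1+\lambda_j)(1-a_jb_j)^2-1+a_j(1-a_j)b_j^2\bigr]m_j^2 .
\]
The bracket equals $c_j$, so $\bm A=\bm A_p$, and Theorem~\ref{thm:homo} follows.

In the heterogeneous case, $(\bm v_{l,K}^\top\bm\nu_k)_{l\in\mathcal I_K}=\bm q_k$. Therefore
\begin{align*}
\Omega_{kk'}={}&\|\bar{\bm\mu}\|^2-\bm m_k^\top\bm D_k\bm m_k-\bm m_{k'}^\top\bm D_{k'}\bm m_{k'}+\bm q_k^\top\bm\Lambda_K\bm q_{k'}\\
&+\bm m_k^\top\bm D_k\bm R_{kk'}\bm D_{k'}\bm m_{k'}+\kappa_k\ind_{\{k=k'\}}.
\end{align*}
The second line equals $\bm m_k^\top\bm B_k\bm C_{kk'}\bm B_{k'}\bm m_{k'}$. For $k\ne k'$ this is the definition of $\bm C_{kk'}$, and for $k=k'$ it is the identity $a^2+a(1-a)=a$. Hence $\bm A=\bm A_p^E$, and Theorem~\ref{thm:hetero} follows. \qed

\end{document}
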